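# Nearly Optimal Use of Perturbations for Minimizing Finite Sums with Infinite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting noise into the features of a linear model turns a finite sum into an expectation. The S-SAGA algorithm of Zheng and Kwok minimizes this expectation using random perturbed samples, together with the fact that their means are the clean samples. In this paper, we ask how many perturbed samples are needed given exactly this information. We determine the minimax error after $T$ draws for every data matrix, up to a factor $\sqrt{\log T}$, for smooth and nonsmooth convex losses. The variance constants of existing methods grow with the sum of the eigenvalues of the data. We show that, without strong convexity, each eigenvalue counts only up to the noise level. For isotropic noise, the norm of the perturbed sample is thus replaced by the norm of the perturbation. With strong convexity, the error crosses over from this rate to the S-SAGA rate, which is therefore asymptotically unimprovable. We also give a single-loop method that stores two scalars per sample and attains the improved rate on linearly independent samples with small noise. It applies to the hinge loss, for which the existing constants need not vanish with the noise.

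## 1. Introduction

Linear models are often trained on randomly perturbed copies $\hat x_i=x_i+\xi_i$ of samples $x_1,\dots,x_n\in\mathbb R^d$. The training problem is then

$$\min_\theta F(\theta)\equiv\frac1n\sum_{i=1}^n\mathbf E[\phi_i(\hat x_i^\top\theta)]+g(\theta),\tag{1}$$

where $\phi_i$ is a convex loss and $g$ is a regularizer. Stochastic gradient descent (SGD) pays for the randomness of both the index $i$ and the noise $\xi_i$. S-MISO (Bietti & Mairal, 2017) and the accelerated method of Kulunchakov & Mairal (2020) pay only for the noise.

Zheng & Kwok (2018) observed that $\mathbf E[\hat x_i]=x_i$ for the common types of noise. A scalar multiple of $\hat x_i$ is then a control variate with a known mean. The variance constant of their S-SAGA algorithm is essentially

$$(\text{fluctuation of }\phi_i'\text{ under the noise})^2\times\|\hat x_i\|^2 .$$

The second factor contains the whole clean sample, although the algorithm knows that sample exactly. Is this factor necessary?

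In this paper, we answer the question for each data matrix. Let $\lambda_j$ be the eigenvalues of $\frac1n\sum_ix_ix_i^\top$. Let $\rho$ be the norm of the noise and $\tau$ its size along a single direction. Without strong convexity, the second factor can be reduced as

$$\rho^2+\sum_j\lambda_j\quad\longrightarrow\quad\rho^2+\sum_j\min\{\lambda_j,\tau^2\},$$

and for large $T$ no algorithm can reduce it by more than a further factor $\log T$. The gain is unbounded as the noise becomes small. We also obtain the rate for every strong convexity parameter and every $T$.

The main idea is to smooth the clean losses at the scale of the noise and use them as a mirror map. Noise can change a loss derivative only where the smoothed loss is curved, and that curvature damps the resulting error. We use this idea in two algorithms. Clean-data dual averaging (CDA) is nearly optimal in the number of draws. Split S-SAGA is lightweight, and also improves the running time.

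**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\phi'$ is the right derivative. We write $B_\psi(u',u)=\psi(u')-\psi(u)-\langle\nabla\psi(u),u'-u\rangle$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only absolute constants. A minimizer of (1) is denoted by $\theta_*$, and $F_*=F(\theta_*)$.

## 2. Related Work

### 2.1 Learning with Injected Noise

We study (1) under the following assumptions, in which all constants other than $\mu$ are positive.

**Assumption 1.** $g$ is closed and $\mu$-strongly convex with $\mu\ge0$. Its domain is nonempty and lies in $\{\|\theta\|\le D\}$.

**Assumption 2.** Each $\phi_i:\mathbb R\to\mathbb R$ is convex, $G_i$-Lipschitz and $\beta$-smooth, with $\frac1n\sum_iG_i^2\le G^2$. Either $G$ or $\beta$ may be infinite, but not both.

**Assumption 3.** $\mathbf E\xi_i=0$, $\mathbf E\|\xi_i\|^4\le\rho_i^4$, and $\mathbf E\exp(|v^\top\xi_i|/\tau_i)\le2$ for every unit vector $v$. Moreover, $\frac1n\sum_i\rho_i^2\le\rho^2$ and $\frac1n\sum_i\tau_i^2\le\tau^2$, where $\tau\le\rho\le3\sqrt d\,\tau$.

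Assumption 3 covers Gaussian, centered Poisson and dropout noise. Its last inequality is no restriction, since the exponential moment gives $\mathbf E\|\xi_i\|^4\le24d^2\tau_i^4$. We say that the constants are *equal* if $G_i=G$ and $\tau_i=\tau$ for all $i$. Define

$$\delta=\min\{G,\beta\tau D\},\qquad J=\delta\tau D.$$

The noise moves a prediction by $O(\tau D)$, a loss derivative by $O(\delta)$, and the objective by $O(J)$. We fix an eigenbasis of $\frac1n\sum_ix_ix_i^\top$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\lambda_j=0$ for $j>d$.

An algorithm knows the $x_i$, the $\phi_i$, $g$ and all the constants, but not the noise distributions. It makes $T$ draws. In each, it adaptively chooses an index $i$ and observes a fresh copy of $\hat x_i$. For fixed data and fixed $(\mu,D,G,\beta,\rho,\tau)$, the minimax error is

$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{g,\ \phi_i,\ \text{noise}}\ \mathbf E[F(\hat\theta)]-F_*,$$

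where $\hat\theta$ is the output and the supremum is subject to Assumptions 1–3.

When the full noise distribution is known, it can be integrated against (van der Maaten et al., 2013; Nobile et al., 2025). Our lower bound does not apply to such methods.

### 2.2 Variance Reduction

A method with variance constant $\sigma^2$ has leading error term

$$\Phi_T(\sigma)=\min\Big\{\frac{\sigma D}{\sqrt T},\ \frac{\sigma^2}{\mu T}\Big\}.$$

For S-MISO, $\sigma^2$ is the variance of $\phi_i'(\hat x_i^\top\theta)\hat x_i$ given $i$. Kulunchakov & Mairal (2020) combine this constant with an accelerated transient term. S-SAGA has the constant

$$\sigma_c^2=\sup_\theta\frac1n\sum_i\mathbf E\big[(\phi_i'(\hat x_i^\top\theta)-\phi_i'(\hat x_i'^\top\theta))^2\|\hat x_i\|^2\big],$$

where $\hat x_i'$ is an independent copy. With equal constants, $\sigma_c^2\lesssim\delta^2(\rho^2+\sum_j\lambda_j)$ by Proposition 2 below. All three analyses require smooth losses.

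Preconditioning with a cheaper objective appears in DANE (Shamir et al., 2014) and ProxyProx (Woodworth et al., 2023). These methods rely on similar Hessians, and the statistical term of ProxyProx is that of SGD. Here, the Hessians need not be close, and it is the statistical term that improves. Sums of the form $\sum_j\min\{\lambda_j,\tau^2\}$ are familiar from the local complexity of kernel classes (Mendelson, 2002).

## 3. Clipping the Spectrum at the Noise Level

### 3.1 Exploiting the Clean Data

Let $s_i=4\tau_iD$ and $\delta_i=\min\{G_i,\beta s_i\}$. Then

$$\frac1n\sum_i\delta_i^2\le16\delta^2,\qquad\frac1n\sum_i\delta_is_i\le16J.\tag{2}$$

Smoothing by convolution is standard (Duchi et al., 2012). We use the Laplace kernel:

$$\psi_i(u)=\frac1{2s_i}\int\phi_i(u+w)e^{-|w|/s_i}\,dw,\qquad h_i=s_i\psi_i'',\qquad\Psi(\theta)=\frac1n\sum_i\psi_i(x_i^\top\theta).$$

For the hinge loss, $\psi_i(u)=(1-u)_++\frac{s_i}2e^{-|u-1|/s_i}$. In general, $\psi_i$ is generalized self-concordant in the sense of Bach (2010). The next proposition shows that $h_i$ controls both the fluctuation of $\phi_i'$ and the growth of $B_{\psi_i}$.

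**Proposition 1.** *For all $u,z\in\mathbb R$ and $|c|\le1$:*

1. *$\psi_i-\phi_i=s_ih_i$ and $0\le h_i\le\delta_i$;*
2. *$|\phi_i'(u+z)-\psi_i'(u)|\le2e^{|z|/s_i}h_i(u)$;*
3. *$c\,h_i(u)z\le B_{\psi_i}(u+z,u)+c^2s_ih_i(u)$;*
4. *$\big|\int_u^{u+z}h_i\big|\le h_i(u)|z|+B_{\psi_i}(u+z,u)$.*

Part 3 requires a bounded coefficient, so we clip the noise inside the loss derivative. Given $\Lambda\in[1,\infty]$, let $[z]_i$ be the projection of $z$ onto $[-s_i\log\Lambda,\,s_i\log\Lambda]$. Write $f_i(u,\theta)=\mathbf E\,\phi_i(u+\xi_i^\top\theta)$, which is jointly convex.

**Proposition 2.** *Let $\|\theta\|\le D$, $\hat d=\phi_i'(u+[\xi_i^\top\theta]_i)$ and $r=\hat d-\psi_i'(u)$. Then $|r|\le2\Lambda h_i(u)$, $\mathbf Er^2\le6h_i(u)^2$, $\mathbf E[r^2\|\xi_i\|^2]\le6\delta_i^2\rho_i^2$, and*

$$f_i(u,\theta)-f_i(x_i^\top\theta_*,\theta_*)\le\mathbf E\big[\hat d\,(u+\xi_i^\top\theta-\hat x_i^\top\theta_*)\big]+3\delta_is_i/\Lambda.\tag{3}$$

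#### 3.1.1 Clean-Data Dual Averaging (CDA)

If the table of S-SAGA is filled with $\psi_i'(x_i^\top\theta)$, its estimator becomes $r\hat x_i+\nabla\Psi(\theta)$. We use this estimator in dual averaging (Nesterov, 2009; Xiao, 2010), with $\Psi+g$ in the regularizer.

Sample $i$ has weight only $1/n$ in $\Psi$, so its own curvature may be too small to absorb its residual. Lewis weights (Lewis, 1978; Cohen & Peng, 2015) let us spread the residual over all samples.

**Proposition 3.** *Let $b_1,\dots,b_n$ span a space of dimension at most $q$. There are a probability vector $\pi$, called the Lewis distribution, and numbers $K_{ij}$ such that*

$$b_i=\pi_i\sum_jK_{ij}b_j,\qquad|K_{ij}|\le q,\qquad\sum_i\pi_iK_{ij}^2\le q.$$

CDA is shown in Algorithm 1. It has an integer parameter $k$. Let $P$ and $Q$ project onto the leading $\min\{2k,d\}$ and $\min\{T,d\}$ eigenvectors, respectively. Let $\iota=1$ if $\rho^2\le T\tau^2$, and $\iota=0$ otherwise. The factors $Q$ and $\iota$ discard the parts of the residual that $T$ draws cannot estimate.

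> **Algorithm 1** Clean-data dual averaging (CDA).
>
> **Input:** $k,\Lambda,N,\gamma$. Put $w_t=t+7$ and $H_0=N(\Psi+g)+\frac\gamma2\|\cdot\|^2$.
>
> **For** $t=1,\dots,T$:
> 1. $\theta_t\leftarrow\arg\min H_{t-1}$
> 2. $\pi\leftarrow$ Lewis distribution of $b_j=h_j(x_j^\top\theta_t)Px_j$
> 3. draw $i$ with probability $p_i=\frac12\pi_i+\frac12\delta_i^2/\sum_j\delta_j^2$, and draw $\xi_i$
> 4. $r_t\leftarrow\phi_i'(x_i^\top\theta_t+[\xi_i^\top\theta_t]_i)-\psi_i'(x_i^\top\theta_t)$
> 5. $v_t\leftarrow\frac{r_t}{np_i}(Qx_i+\iota\xi_i)+\nabla\Psi(\theta_t)$
> 6. $H_t(\theta)\leftarrow H_{t-1}(\theta)+w_t(v_t^\top\theta+g(\theta))$
>
> **Output:** $\bar\theta=\sum_tw_t\theta_t/\sum_tw_t$.

#### 3.1.2 Split S-SAGA

CDA uses few draws, but it solves a clean finite-sum problem in every iteration. To avoid this, we give each sample its own prediction $u_i$ and minimize $\frac1n\sum_if_i(u_i,\theta)+g(\theta)$ subject to $u_i=x_i^\top\theta$. The table entry $a_i$ becomes the multiplier of the $i$th constraint, and the mirror step becomes one-dimensional.

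The result is Algorithm 2. Its primal-dual updates are ordered as in Alacaoglu et al. (2020). The new element is the noisy mirror step in $u_i$.

> **Algorithm 2** Split S-SAGA.
>
> **Input:** $\theta_0,\Lambda,A,\eta,\alpha$. Put $u_i=x_i^\top\theta_0$, $a_i=\psi_i'(u_i)$, $m=\frac1n\sum_ia_ix_i$ and $q=\theta_0$.
>
> **For** $t=1,\dots,T$:
> 1. $\theta_t\leftarrow\mathrm{prox}_{\eta g}(q-\eta m)$
> 2. draw $i$ uniformly, and draw $\xi_i$
> 3. $d_t\leftarrow\phi_i'(u_i+[\xi_i^\top\theta_t]_i)$ and $r_t\leftarrow d_t-\psi_i'(u_i)$
> 4. solve $a^+=d_t+A(\psi_i'(u^+)-\psi_i'(u_i))=a_i+\alpha(x_i^\top\theta_t-u^+)$ for $(u^+,a^+)$
> 5. $q\leftarrow\theta_t-\eta\big((a^+-a_i)x_i+r_t\xi_i\big)$
> 6. $m\leftarrow m+\frac1n(a^+-a_i)x_i$, then $(u_i,a_i)\leftarrow(u^+,a^+)$
>
> **Output:** $\bar\theta=\frac1T\sum_t\theta_t$.

Step 4 is a strictly monotone scalar equation in $u^+$ and has a unique solution. Apart from this equation, the scalar derivatives and the proximal step, an iteration takes $O(d)$ time. The table holds $2n$ scalars.

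### 3.2 Convergence Analysis

#### 3.2.1 CDA

Define

$$\sigma_k^2=\delta^2\Big(\min\{\rho^2,T\tau^2\}+\sum_{k<j\le T}\lambda_j\Big),\qquad\mathcal E_T=\min_{0\le k\le T}\Big\{J\sqrt{k/T}+\Phi_T(\sigma_k)\Big\}.$$

For large $T$, $\sigma_0^2$ is the bound on the S-SAGA constant from Section 2.2. The following theorem says that the $k$ leading eigenvalues can be deleted from it at the price $J\sqrt{k/T}$, however large they are.

**Theorem 1.** *Let $0\le k\le T/2$, $\Lambda=\sqrt{T/k}$ (infinite if $k=0$) and $N=16w_T(1+\sqrt{kT})$. Let $\gamma=0$ if $\sigma_k\le\mu D\sqrt T$, and $\gamma=\sigma_kT^{3/2}/D$ otherwise. Then CDA satisfies*

$$\mathbf E[F(\bar\theta)]-F_*\lesssim J\sqrt{k/T}+\Phi_T(\sigma_k).$$

*Moreover, $\mathcal R_T\lesssim\mathcal E_T$ for all $T\ge1$.*

The bound has no transient term in $n$ or in a condition number.

#### 3.2.2 Split S-SAGA

Split S-SAGA starts from a rough solution of the smoothed clean problem, as measured by

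$$\mathrm{gap}(\theta_0)=\sup_\theta\big\{\nabla\Psi(\theta_0)^\top(\theta_0-\theta)+g(\theta_0)-g(\theta)\big\}.$$

**Theorem 2.** *Assume equal constants, $\|x_i\|\le R$, $\mathbf E\,\mathrm{gap}(\theta_0)\le J$ and $T\ge\max\{n,64\sqrt nR/\tau\}$. Let*

$$\Lambda=\sqrt{T/n},\qquad A=4+5\Lambda,\qquad\eta=\frac D{\delta\sqrt{T\rho^2+nR^2}},\qquad\alpha=\frac1{4\eta R^2}.$$

*Then Split S-SAGA satisfies*

$$\mathbf E[F(\bar\theta)]-F_*\lesssim\frac{\sqrt n\,\delta RD}T+\delta D\sqrt{\frac{\rho^2+n\tau^2}T}.$$

Minimizing the clean objective already gives accuracy $O(J)$, so the range of interest is $\epsilon\le J$.

**Corollary 1.** *Assume equal constants and $\|x_i\|\le R$. For $\epsilon\le J$, Split S-SAGA reaches expected accuracy $\epsilon$ in*

$$O\Big(\Big(n+\frac{\sqrt nR}\tau\Big)\log\Big(2+\frac R\tau\Big)+\frac{\sqrt n\,\delta RD}\epsilon+\frac{\delta^2D^2(\rho^2+n\tau^2)}{\epsilon^2}\Big)$$

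*single-sample steps, including the computation of $\theta_0$.*

The data norm $R$ is absent from the leading term. Suppose that $\mu=0$ and $\lambda_n\ge\tau^2$, as holds for linearly independent samples and small noise. Then the bound in Theorem 2 is $O(\mathcal E_T)$ once $T\ge(R^2+\rho^2)/\tau^2$.

### 3.3 Lower Bound

The next theorem shows that CDA is nearly optimal on every data set.

**Theorem 3.** *For all $x_1,\dots,x_n\in\mathbb R^d$ with $d\ge2$, and all $T\ge1$,*

$$\mathcal R_T\gtrsim\mathcal E_T/\sqrt{\log(eT)}.$$

*If $\mu>0$, then $\mathcal R_T\asymp\delta^2(\rho^2+\sum_j\lambda_j)/(\mu T)$ for all sufficiently large $T$.*

The hard instances use sample-dependent constants. These can be taken equal when $x_{ij}^2\lesssim\lambda_j$ in the eigenbasis.

Since $\min_k\{k\tau^2+\sum_{k<j\le T}\lambda_j\}=\sum_{j\le T}\min\{\lambda_j,\tau^2\}$, Theorems 1 and 3 give the following.

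**Corollary 2.** *If $\mu=0$, then up to a factor $O(\sqrt{\log(eT)})$, $\mathcal R_T$ equals*

$$\frac{\delta D}{\sqrt T}\Big(\min\{\rho^2,T\tau^2\}+\sum_{j\le T}\min\{\lambda_j,\tau^2\}\Big)^{1/2}.$$

Thus the factor $\|\hat x_i\|^2$ in S-SAGA is necessary when $\mu>0$ is fixed and $T\to\infty$. When $\mu$ is zero or small, it can be far from necessary. Table 1 collects the constants.

**Table 1.** Worst-case constant $\sigma^2$ in the error $\sigma D/\sqrt T$, for $\mu=0$ and large $T$. The first five rows assume equal constants. S-MISO and S-SAGA are run with a small added $\ell_2$ penalty.

| method | losses | $\sigma^2$ | space beyond $O(d)$ |
|---|---|---|---|
| SGD | Lipschitz | $G^2(\rho^2+\sum_j\lambda_j)$ | none |
| S-MISO | smooth | $G^2\rho^2+\delta^2\sum_j\lambda_j$ | $O(nd)$ |
| Kulunchakov & Mairal | smooth | $G^2\rho^2+\delta^2\sum_j\lambda_j$ | $O(n)$ |
| S-SAGA | smooth | $\delta^2(\rho^2+\sum_j\lambda_j)$ | $O(n)$ |
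| Split S-SAGA | either | $\delta^2(\rho^2+n\tau^2)$ | $O(n)$ |
| CDA | either | $\delta^2(\rho^2+\sum_j\min\{\lambda_j,\tau^2\})$ | not optimized |
| lower bound | either | the CDA constant divided by $\log(eT)$ | unrestricted |

## 4. Examples

In this section, we evaluate the bounds for two types of noise, with $\|x_i\|=R$ and large $T$. No numerical experiments are reported.

### 4.1 Isotropic Additive Noise

Let the noise have independent Gaussian or uniform coordinates of variance $\varsigma^2$. Then $\tau\asymp\varsigma$ and $\rho^2\asymp d\varsigma^2$. As $\sum_j\min\{\lambda_j,\tau^2\}\le d\tau^2$, the CDA constant is $O(\delta^2d\varsigma^2)$ for all data. Split S-SAGA attains the same constant when $n\lesssim d$.

For the squared hinge loss, $\delta\asymp\varsigma D$, so the constant is of order $\varsigma^4$ instead of $\varsigma^2$.

For the hinge loss, the derivative of a sample on the margin is a fair coin however small $\varsigma$ is. If a constant fraction of the samples lie on the margin, the constants of Section 2.2 remain of order $R^2$. Ours is $O(d\varsigma^2)$.

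### 4.2 Dropout Noise

Let $|x_{ij}|=R/\sqrt d$, and let the dropout probability be $p\in[1/d,1/2]$. We can take $\tau\asymp R/\sqrt d$ and $\rho^2\asymp pR^2$. Split S-SAGA then has constant $O(\delta^2R^2(p+n/d))$, compared with $O(\delta^2R^2)$ for S-SAGA.

For constant $p$, all the $\sigma_k$ are of the same order. By Theorem 3, the S-SAGA bound is then nearly optimal for the class of noise with these parameters.

## 5. Conclusion

We determined how many perturbed samples a linear model needs when the clean samples are their known means. Any $k$ principal directions can be removed from the variance at cost $J\sqrt{k/T}$, and this is nearly the best possible for every data matrix. A variant of S-SAGA with two scalars per sample realizes the case $k=n$. We have not closed the $\sqrt{\log T}$ gap, and we do not know whether a method with $O(d)$ time per draw attains $\mathcal E_T$ for every spectrum.

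## A. Proofs

Symbols introduced inside a proof are local to it. We write $\mathbf E_t$ for expectation given the history before the $t$th draw.

### A.1 Proof of Proposition 1

Drop the index $i$ from $\phi,\psi,h,s$. Up to an affine function, $\phi$ is a mixture of hinges with kinks at $w$, with mixing measure $d\phi'(w)$. Smoothing fixes affine functions, and adds $\frac s2e^{-|u-w|/s}$ to each hinge. Hence

$$h(u)=\frac12\int e^{-|u-w|/s}\,d\phi'(w),\qquad\psi-\phi=sh.$$

The measure $d\phi'$ has mass at most $2G_i$ and density at most $\beta$. This proves part 1.

Put $y=|z|/s$. The hinge at $w$ contributes to $\phi'(u+z)-\psi'(u)$ a term of size at most $1$ if $|w-u|\le|z|$, and of size $\frac12e^{-|w-u|/s}$ otherwise. Both are at most $e^ye^{-|w-u|/s}$. Integrating proves part 2.

The formula for $h$ gives $h(u+v)\ge e^{-|v|/s}h(u)$ for all $u,v$. Integrating twice,

$$B_\psi(u+z,u)\ge sh(u)(e^{-y}-1+y).$$

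For $0\le c\le1$, we have $cy-(e^{-y}-1+y)\le c+(1-c)\log(1-c)\le c^2$. This proves part 3.

The same bound on $h$ gives $|h'|\le h/s=\psi''$ almost everywhere. So $h(u+v)\le h(u)+|\psi'(u+v)-\psi'(u)|$. Integrating over $v$ between $0$ and $z$ proves part 4. ∎

### A.2 Proof of Proposition 2

Let $z=\xi_i^\top\theta$ and $y=|z|/s_i$, so that $\mathbf Ee^{4y}\le2$. Proposition 1(2) gives $|r|\le2\min\{e^y,\Lambda\}h_i(u)$. The three bounds on $r$ follow from this and Cauchy–Schwarz, since $4\sqrt2\le6$.

By convexity at $u+[z]_i$,

$$\phi_i(u+z)-\phi_i(\hat x_i^\top\theta_*)\le\hat d\,(u+z-\hat x_i^\top\theta_*)+B_{\phi_i}(u+z,u+[z]_i).$$

With $v=(y-\log\Lambda)_+$, the last term is at most

$$\min\{2G_is_iv,\ \beta s_i^2v^2/2\}\le2\delta_is_i(e^v-1)\le2\delta_is_ie^y/\Lambda.\tag{4}$$

As $\mathbf Ee^y\le2^{1/4}$, (3) follows. ∎

### A.3 Proof of Proposition 3

If all $b_j$ vanish, take $K=0$ and any $\pi$. Otherwise, give the zero vectors zero weight and zero entries of $K$, and identify the span of the others with $\mathbb R^{q'}$. The theorem of Lewis (1978) for $\ell_1$ states that there is an invertible matrix $M$ with

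$$\sum_j\|Mb_j\|\,o_jo_j^\top=I,\qquad o_j=Mb_j/\|Mb_j\|.$$

Put $\pi_j=\|Mb_j\|/q'$ and $K_{ij}=q'o_i^\top o_j$. Taking the trace gives $\sum_j\pi_j=1$. The displayed identity also gives $\sum_jK_{ij}Mb_j=q'o_i=Mb_i/\pi_i$ and $\sum_i\pi_iK_{ij}^2=q'$. ∎

### A.4 Proof of Theorem 1

Let $F_0(\theta)=\frac1n\sum_i\phi_i(x_i^\top\theta)+g(\theta)$ and $S=\Psi+g-\min(\Psi+g)$.

**Lemma 1.** *On the domain of $g$, we have $0\le F-F_0\le16J$ and $S\le F-F_*+32J$. Moreover, $S\le2(F-F_*)+\Gamma$ for some $\Gamma\lesssim\min\{J,\sigma_0^2/\mu\}$.*

*Proof.* Since $\mathbf E\xi_i=0$, (4) with $\Lambda=1$ gives

$$0\le f_i(u,\theta)-\phi_i(u)\le2(2^{1/4}-1)\delta_is_i\le\delta_is_i.$$

With Proposition 1(1) and (2), this yields $0\le F-F_0\le16J$ and $|F-\Psi-g|\le16J$. The first two claims follow.

Now let $\mu>0$. Along a segment in the ball with unit direction $v$, the function $F-g-\Psi$ is the integral of $\frac1n\sum_i\mathbf E[r_i\hat x_i^\top v]$. Here $r_i$ is the residual of Proposition 2 with $u=x_i^\top\theta$ and $\Lambda=\infty$. By Cauchy–Schwarz, this function is $L_0$-Lipschitz with $L_0^2=96\delta^2(\lambda_1+2\tau^2)\lesssim\sigma_0^2$. If $\theta_s$ minimizes $S$, then strong convexity gives

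$$S(\theta)\le F(\theta)-F_*+L_0\|\theta-\theta_s\|\le F(\theta)-F_*+L_0^2/\mu+S(\theta)/2.$$

Take $\Gamma=\min\{32J,2L_0^2/\mu\}$. ∎

**The regret inequality.** Let $\theta_{T+1}=\arg\min H_T$, $W_t=\sum_{l\le t}w_l$ and $\gamma_t=\gamma+\mu W_t$. Write

$$\Delta_t=\theta_{t+1}-\theta_t,\qquad B_t=B_\Psi(\theta_{t+1},\theta_t),\qquad S_t=S(\theta_t),\qquad e_t=v_t-\nabla\Psi(\theta_t).$$

Since $N\ge w_t$, the function $H_{t-1}-N\Psi$ is $\gamma_t$-strongly convex. Optimality of $\theta_t$ gives

$$H_t(\theta_{t+1})\ge H_{t-1}(\theta_t)+NB_t+\frac{\gamma_t}2\|\Delta_t\|^2+w_t\big(v_t^\top\theta_{t+1}+g(\theta_{t+1})\big).$$

The last bracket equals $v_t^\top\theta_t+g(\theta_t)+e_t^\top\Delta_t+S_{t+1}-S_t-B_t$. We sum over $t$ and use $H_T(\theta_{T+1})\le H_T(\theta_*)$, together with

$$H_0(\theta_*)-H_0(\theta_1)\le N\Gamma-NS_1+\frac{\gamma D^2}2,\qquad\sum_tw_t(S_t-S_{t+1})\le w_1S_1+\sum_{t=2}^TS_t.$$

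As $w_t\le N/2$, we obtain

$$\sum_tw_t\big[v_t^\top(\theta_t-\theta_*)+g(\theta_t)-g(\theta_*)\big]\le N\Gamma+\frac{\gamma D^2}2+\sum_t(S_t+Z_t),\tag{5}$$

where $Z_t=-w_te_t^\top\Delta_t-\frac N2B_t-\frac{\gamma_t}2\|\Delta_t\|^2$.

**Bounding $Z_t$.** Abbreviate $h_j=h_j(x_j^\top\theta_t)$, and let $i$ be the drawn index. Put

$$c_j=\frac{r_t\pi_i}{h_ip_i}K_{ij}.$$

We set $c_j=0$ if $k=0$, or if $h_i=0$ (in which case $r_t=0$). Since $p_i\ge\pi_i/2$, Propositions 2 and 3 give

$$|c_j|\le8\sqrt{kT},\qquad\mathbf E_tc_j^2\le24k,\qquad\frac{r_t}{np_i}Px_i=\frac1n\sum_jc_jh_jPx_j.$$

Therefore $e_t=\frac1n\sum_jc_jh_jx_j+e_t'$, where

$$e_t'=\frac{r_t}{np_i}\big((Q-P)x_i+\iota\xi_i\big)-\frac1n\sum_jc_jh_j(I-P)x_j.$$

Because $\delta_i^2/(np_i)\le32\delta^2$, the first term of $e_t'$ has second moment $O(\delta^2(\sum_{2k<j\le T}\lambda_j+\iota\rho^2))$. The second has squared norm at most $\lambda_{2k+1}\frac1n\sum_jc_j^2h_j^2$, whose mean is $O(\delta^2k\lambda_{2k+1})$. As $k\lambda_{2k+1}\le\sum_{k<j\le2k}\lambda_j$, we conclude that $\mathbf E_t\|e_t'\|^2\lesssim\sigma_k^2$.

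The choice of $N$ ensures $|2w_tc_j/N|\le1$. Apply Proposition 1(3) with $c=-2w_tc_j/N$ and $z=x_j^\top\Delta_t$, and average over $j$:

$$-\frac{w_t}n\sum_jc_jh_jx_j^\top\Delta_t\le\frac N2B_t+\frac{2w_t^2}{N}\cdot\frac1n\sum_jc_j^2s_jh_j.$$

Also, $-w_te_t'^\top\Delta_t\le\frac{\gamma_t}2\|\Delta_t\|^2+\frac{w_t^2}{2\gamma_t}\|e_t'\|^2$. With (2),

$$\mathbf E_tZ_t\lesssim w_t^2\big(kJ/N+\sigma_k^2/\gamma_t\big).\tag{6}$$

**Bounding the bias.** Let $\hat d_i,r_i$ be as in Proposition 2 with $\theta=\theta_t$ and $u=x_i^\top\theta_t$. Since $\mathbf E\hat x_i=x_i$,

$$\mathbf E_tv_t=\frac1n\sum_i\mathbf E_t[\hat d_i\hat x_i]-\zeta_t,\qquad\zeta_t=\frac1n\sum_i\mathbf E_t\big[r_i\big((I-Q)x_i+(1-\iota)\xi_i\big)\big].$$

Cauchy–Schwarz along each unit direction gives

$$\|\zeta_t\|^2\le96\delta^2\big(\lambda_{T+1}+2(1-\iota)\tau^2\big)\lesssim\sigma_k^2/T,$$

where we used $k\le T/2$. Now $|\zeta_t^\top(\theta_t-\theta_*)|$ is at most $2D\|\zeta_t\|$. By strong convexity, it is also at most $\|\zeta_t\|^2/\mu+\frac12(F(\theta_t)-F_*)$. Together with (3), this shows that the $t$th bracket in (5) has conditional mean at least

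$$\tfrac12(F(\theta_t)-F_*)-O\big(\Phi_T(\sigma_k)+J/\Lambda\big).$$

**Combining the bounds.** Lemma 1 and $w_t\ge8$ give $S_t\le\frac{w_t}4(F(\theta_t)-F_*)+\Gamma$. Insert this, (6) and the bias bound into (5), and divide by $W_T\asymp T^2$. Since $N\asymp T(1+\sqrt{kT})$, Jensen's inequality gives

$$\mathbf E[F(\bar\theta)]-F_*\lesssim\frac\Gamma T+J\sqrt{\frac kT}+\Phi_T(\sigma_k)+\frac1{T^2}\Big(\gamma D^2+\sigma_k^2\sum_t\frac{w_t^2}{\gamma_t}\Big).$$

The last term is $O(\Phi_T(\sigma_k))$ for both choices of $\gamma$. For $\gamma=0$, this uses $w_t^2\le16W_t$. If $k\ge1$, then $\Gamma/T\lesssim J\sqrt{k/T}$. If $k=0$, then $\Gamma/T\lesssim\Phi_T(\sigma_0)$, because $J\le\sigma_0D$. This proves the bound for CDA.

If the minimum defining $\mathcal E_T$ is attained at $k>T/2$, output a minimizer of $F_0$. By Lemma 1, its error is at most $16J\lesssim\mathcal E_T$. ∎

### A.5 Proof of Theorem 2

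Let $a_i^0$ be the initial table entries, and $u_i^*=x_i^\top\theta_*$. We use two preliminary facts. By Lemma 1 and the definition of the gap,

$$B_\Psi(\theta,\theta_0)\le S(\theta)+\mathrm{gap}(\theta_0)\le F(\theta)-F_*+32J+\mathrm{gap}(\theta_0).\tag{7}$$

By Proposition 2 with $\Lambda=\infty$,

$$|\partial_uf_i(u,\theta)-\psi_i'(u)|\le3h_i(u).\tag{8}$$

**One iteration.** Let $e=(a^+-a_i)x_i+r_t\xi_i$ and $q^+=\theta_t-\eta e$. Write $B=B_{\psi_i}$ and $h=h_i(u_i)$. The optimality condition of the proximal step and the expansion of $\|q^+-\theta_*\|^2$ give

$$g(\theta_t)-g(\theta_*)+(m+e)^\top(\theta_t-\theta_*)\le\frac{\|q-\theta_*\|^2-\|q^+-\theta_*\|^2}{2\eta}+\frac{(a^+-a_i)^2}{4\alpha}+\eta r_t^2\|\xi_i\|^2.\tag{9}$$

Step 4 and the three-point identity give

$$(d_t-a^+)(u^+-u_i^*)=A\big[B(u_i^*,u_i)-B(u_i^*,u^+)-B(u^+,u_i)\big].\tag{10}$$

Since $\mathbf E_t[m+e]=\mathbf E_t[a^+x_i+d_t\xi_i]$, the sum of the left sides of (9) and (10) has the same conditional mean as

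$$g(\theta_t)-g(\theta_*)+d_t(u_i+\xi_i^\top\theta_t-\hat x_i^\top\theta_*)+d_t(u^+-u_i)+a^+(x_i^\top\theta_t-u^+).$$

We treat the last three terms in turn. The first is bounded below by (3). For the second, (8) and Proposition 1(4) give

$$f_i(u^+,\theta_t)-f_i(u_i,\theta_t)-d_t(u^+-u_i)\le4B(u^+,u_i)+(|r_t|+3h)|u^+-u_i|.$$

As $|r_t|+3h\le5\Lambda h$, Proposition 1(3) bounds the right side by

$$A\,B(u^+,u_i)+\frac{s_i(|r_t|+3h)^2}{5\Lambda h}.$$

The Bregman term cancels against (10). The fraction, read as zero if $h=0$, has mean $O(J/\Lambda)$. For the third term, step 4 gives

$$a^+(x_i^\top\theta_t-u^+)=a_i^0(x_i^\top\theta_t-u^+)+\frac{(a^+-a_i^0)^2-(a_i-a_i^0)^2+(a^+-a_i)^2}{2\alpha}.$$

**Summation.** Define the jointly convex function

$$\mathcal L(u,\theta)=\frac1n\sum_i\big[f_i(u_i,\theta)+a_i^0(x_i^\top\theta-u_i)\big]+g(\theta).$$

Let $\bar u_i=\frac1T\sum_t\mathbf E_t[u^+\mid i\text{ is drawn at step }t]$. Let $a_i^{\rm end}$ be the final table entries, and let $b_t$ be the increment $a^+-a_i$ at step $t$. Put $Y=\sum_i(a_i^{\rm end}-a_i^0)^2+\sum_tb_t^2$. Telescoping and Jensen's inequality yield

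$$\mathbf E\Big[\mathcal L(\bar u,\bar\theta)-F_*+\frac Y{4\alpha T}\Big]\le\frac{2D^2}{\eta T}+\frac{nA}T\,\mathbf EB_\Psi(\theta_*,\theta_0)+O\Big(\eta\delta^2\rho^2+\frac J\Lambda\Big).\tag{11}$$

By (7), $\mathbf EB_\Psi(\theta_*,\theta_0)\le33J$. With the stated parameters, the right side of (11) has the order claimed in the theorem.

**Restoring the constraints.** Let $\varrho_i=x_i^\top\bar\theta-\bar u_i$. By step 4, the conditional means of the increments of $a_i$ sum to $T\alpha\varrho_i/n$. Hence

$$a_i^{\rm end}-a_i^0=T\alpha\varrho_i/n+M_i,$$

where the $M_i$ are sums of martingale differences with $\sum_i\mathbf EM_i^2\le\mathbf E\sum_tb_t^2$. With $\omega=T\alpha/(8n)$, it follows that

$$\frac\omega n\,\mathbf E\sum_i\varrho_i^2\le\frac{\mathbf EY}{4\alpha T}.\tag{12}$$

Let $a_i^\circ=\partial_uf_i(x_i^\top\bar\theta,\bar\theta)$. Convexity gives $F(\bar\theta)\le\mathcal L(\bar u,\bar\theta)+\frac1n\sum_i(a_i^\circ-a_i^0)\varrho_i$, so

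$$F(\bar\theta)\le\mathcal L(\bar u,\bar\theta)+\frac\omega n\sum_i\varrho_i^2+\frac1{4\omega n}\sum_i(a_i^\circ-a_i^0)^2.\tag{13}$$

With equal constants, $\psi_i''\le\delta^2/J$. Thus $(\psi_i'(u')-\psi_i'(u))^2\le2(\delta^2/J)B_{\psi_i}(u',u)$. Using (8) and then (7), the mean of the last term in (13) is at most

$$O\Big(\frac{\delta^2}\omega\Big)+\frac{\delta^2}{\omega J}\,\mathbf E[F(\bar\theta)-F_*].$$

Finally,

$$\frac{\delta^2}\omega=\frac{32n\eta R^2\delta^2}T\le\frac{32\sqrt n\,\delta RD}T\le\frac J2.$$

The term in $\mathbf E[F(\bar\theta)-F_*]$ can therefore be absorbed on the left. Combining (11)–(13) completes the proof. ∎

### A.6 Proof of Corollary 1

For $\epsilon\le J$, the last two terms of the stated bound dominate $\sqrt nR/\tau$ and $n$. So Theorem 2 applies, and it remains to compute $\theta_0$.

Let $\kappa=\max\{1,R^2/\tau^2\}$ and $\tilde g=g+\frac J{2D^2}\|\cdot\|^2$. The components of $\Psi$ are $(\kappa J/D^2)$-smooth, and $\tilde g$ is $(J/D^2)$-strongly convex. One proximal gradient step on $\Psi+\tilde g$ gives suboptimality at most $2\kappa J$.

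For an average of $n$ smooth convex functions plus a strongly convex regularizer, with condition number $\kappa$, Katyusha reduces the expected suboptimality by a factor $\chi$ in $O((n+\sqrt{n\kappa})\log\chi)$ steps (Allen-Zhu, 2017). Take $\chi=64\kappa^2$. The suboptimality $\varepsilon'$ of the output $\theta_0$ then satisfies $\mathbf E\varepsilon'\le J/(32\kappa)$.

Let $\widetilde{\mathrm{gap}}$ be the gap of $\theta_0$ with $\tilde g$ in place of $g$. Moving a fraction $t\in[0,1]$ toward the point that attains it shows that $\varepsilon'\ge t\,\widetilde{\mathrm{gap}}-2t^2\kappa J$. The choice $t=1/(8\kappa)$ gives $\mathbf E\,\widetilde{\mathrm{gap}}\le J/2$. Since $0\le\tilde g-g\le J/2$, we get $\mathbf E\,\mathrm{gap}(\theta_0)\le J$. ∎

### A.7 Proof of Theorem 3

We use the method of Assouad (1983). The unknown parameter is hidden in the skewness of the noise, so that the known mean reveals nothing about it.

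Work in the eigenbasis, and let $m=\min\{T,d-1\}$. For a small absolute constant $\epsilon_0$, put

$$\tau_0=\epsilon_0\tau,\quad\tau_1=\epsilon_0\min\{\tau,\rho/\sqrt m\},\quad\delta_0=\epsilon_0\delta/4,\quad s_0=\tau_0D/2,\quad\nu_j=\lambda_j+\tau_1^2.$$

**Lemma 2.** *Let $\ell\in\mathbb R_+^m$ be nonzero, $A=\sum_j\sqrt{\nu_j}\,\ell_j$ and $V=\sum_j\nu_j\ell_j^2$. If $\|\ell\|\le D/2$ and $V\le s_0^2/(144\log(eT))$, then*

$$\mathcal R_T\ge\frac{\delta_0A}{400\sqrt T}-\frac\mu2\|\ell\|^2.$$

*Proof.* **Construction.** Let $g=\frac\mu2\|\cdot\|^2$ on the set

$$\{\theta:\ |\theta_j|\le\ell_j\text{ for }j\le m,\ \ \theta_j=0\text{ for }m<j<d,\ \ \theta_d=D/2\},$$

and $g=\infty$ elsewhere. For $j\le m$, let $\xi_{ij}=\tau_1\varepsilon_j$ with independent random signs $\varepsilon_j$. For $m<j<d$, let $\xi_{ij}=0$.

The variables $U_j=\hat x_{ij}/\sqrt{\nu_j}$, $j\le m$, are orthonormal under $\mathbf E_{i,\varepsilon}$, with $i$ uniform. They satisfy $U_j^2\le\bar U_{ij}^2\equiv2(x_{ij}^2+\tau_1^2)/\nu_j$. Define the row scales

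$$c_i^2=1+\sum_{j\le m}\Big(\frac1m+\frac{\nu_j\ell_j^2}V+\frac{\sqrt{\nu_j}\,\ell_j}A\Big)\bar U_{ij}^2,\qquad\text{so that}\quad\frac1n\sum_ic_i^2=7.$$

Draw a hidden parameter $\omega\sim N(0,I_m)$. Let $\eta=1/(50\sqrt T)$, and let $b$ be the projection of $-\eta\,\omega^\top U/c_i$ onto $[-\frac14,\frac14]$. Set $\xi_{id}=c_i\tau_0Y$, where, given $\varepsilon$,

$$\Pr(Y=\pm1)=\frac{1\pm2b}4,\qquad\Pr(Y=\pm2)=\frac{1\mp b}4.$$

Then $\mathbf E[Y\mid\varepsilon]=0$, while $\mathbf E[\mathrm{sign}\,Y\mid\varepsilon]=b/2$.

Finally, let $\phi_i(u)=\varphi_i(u-x_{id}D/2)$, where $\varphi_i$ is the Huber function

$$\varphi_i(w)=\begin{cases}c_i\delta_0|w|&\text{if }|w|\ge c_is_0/2,\\ \delta_0(w^2/s_0+c_i^2s_0/4)&\text{otherwise.}\end{cases}$$

This loss is $c_i\delta_0$-Lipschitz, and its smoothness constant is $2\delta_0/s_0=\delta/(\tau D)\le\beta$. The noise has mean zero and norm at most $3c_i\epsilon_0\rho$. For a unit vector $v$, $v^\top\xi_i$ is a Rademacher sum of variance at most $\tau_1^2$ plus a variable bounded by $2c_i\tau_0$. We can thus take $\tau_i=O(c_i\epsilon_0\tau)$. For small $\epsilon_0$, Assumptions 1–3 hold. Nothing that the algorithm knows in advance depends on $\omega$.

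**The objective.** Let $t(\theta)=\sum_{j\le m}\sqrt{\nu_j}\,U_j\theta_j$. On the domain of $g$, the loss equals $\varphi_i(t+c_is_0Y)$, and

$$0\le\varphi_i(t+c_is_0Y)-\varphi_i(c_is_0Y)-c_i\delta_0\,\mathrm{sign}(Y)\,t\le2c_i\delta_0|t|\,\mathbf 1\{|t|>c_is_0/2\}.\tag{14}$$

Let $\zeta_i$ be soft thresholding at level $c_i/(4\eta)$, so that $c_ib=-\eta(\omega^\top U-\zeta_i(\omega^\top U))$. Put $\kappa_j(\omega)=\mathbf E_{i,\varepsilon}[U_j\zeta_i(\omega^\top U)]$. By orthonormality,

$$F(\theta)=C_\omega-\frac{\delta_0\eta}2\sum_{j\le m}\sqrt{\nu_j}\,\theta_j\big(\omega_j-\kappa_j(\omega)\big)+\frac\mu2\sum_{j\le m}\theta_j^2+\mathrm{Rem}(\theta).\tag{15}$$

Here $C_\omega$ does not depend on $\theta$, and $\mathrm{Rem}\ge0$ is the mean of the middle expression in (14). We need three estimates.

*(a) The projection has little effect.* The function $\kappa_j$ is odd and Lipschitz. Its partial derivatives are $\mathbf E_{i,\varepsilon}[U_jU_l\mathbf 1_{\mathcal C}]$ almost everywhere, where $\mathcal C=\{|\omega^\top U|>c_i/(4\eta)\}$. Bessel's inequality gives $\|\nabla\kappa_j\|^2\le\mathbf E_{i,\varepsilon}[U_j^2\mathbf 1_{\mathcal C}]$.

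Since $\|U\|^2\le mc_i^2$, Chebyshev's inequality gives $\Pr_\omega(\mathcal C\mid i,\varepsilon)\le16\eta^2m\le0.08^2$. The Gaussian Poincaré inequality, $\mathrm{Var}\,\kappa_j\le\mathbf E\|\nabla\kappa_j\|^2$, now yields $\mathbf E|\kappa_j|\le0.08$.

*(b) The output is weakly correlated with $\omega$.* We may assume that $\hat\theta$ lies in the domain of $g$. Let $\mathbb P_\omega$ be the law of the transcript, $i_t$ the chosen indices, and $\omega^{(j)}$ the vector $\omega$ with its $j$th sign flipped.

All four probabilities of $Y$ are at least $1/8$. So the KL divergence between its laws at $b$ and $b'$ is at most their $\chi^2$ divergence, which is at most $5(b-b')^2$. By the chain rule,

$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{(j)}})\le20\eta^2\omega_j^2n_j(\omega),\qquad n_j(\omega)=\mathbf E\Big[\sum_t\bar U_{i_tj}^2/c_{i_t}^2\ \Big|\ \omega\Big].$$

Symmetry of the prior and Pinsker's inequality give

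$$\mathbf E[\omega_j\hat\theta_j]\le\ell_j\,\mathbf E\big[|\omega_j|\,\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^{(j)}})\big]\le\sqrt{10}\,\eta\,\ell_j\,\mathbf E\big[\omega_j^2\sqrt{n_j}\big].$$

The definition of $c_i$ ensures $\sum_j\sqrt{\nu_j}\,\ell_jn_j\le AT$, however the indices are chosen. By Cauchy–Schwarz and $\mathbf E\omega_j^4=3$,

$$\sum_j\sqrt{\nu_j}\,\mathbf E[\omega_j\hat\theta_j]\le\sqrt{30T}\,\eta A\le0.11A.$$

*(c) A good comparator exists.* Let $\theta^\omega$ be the feasible point with $\theta^\omega_j=\ell_j\,\mathrm{sign}\,\omega_j$ for $j\le m$. Then $\sum_j\sqrt{\nu_j}\,\mathbf E[\omega_j\theta_j^\omega]=\sqrt{2/\pi}\,A\ge0.79A$.

Given $(i,\varepsilon)$, $t(\theta^\omega)$ is a Rademacher sum of variance at most $c_i^2V$. Apply Cauchy–Schwarz and Hoeffding's inequality to (14), and use $\sqrt V\le A$:

$$\mathbf E\,\mathrm{Rem}(\theta^\omega)\le14\sqrt{2V}\,\delta_0\,e^{-s_0^2/(16V)}\le\frac{14\sqrt2\,\delta_0A}{(eT)^9}\le\frac{\delta_0A}{400\sqrt T}.$$

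Substituting (a)–(c) into (15),

$$\mathbf E[F(\hat\theta)-F(\theta^\omega)]\ge\frac{\delta_0A}{100\sqrt T}(0.79-0.11-2\cdot0.08)-\frac{\delta_0A}{400\sqrt T}-\frac\mu2\|\ell\|^2.$$

The worst case over $\omega$ is at least this average, which proves the lemma. ∎

**Choosing $\ell$.** Let

$$\mathcal M=\max_{\ell\ge0}\Big\{\frac\delta{\sqrt T}\sum_j\sqrt{\nu_j}\,\ell_j-\mu\|\ell\|^2:\ \sum_j(\nu_j+\tau^2)\ell_j^2\le\tau^2D^2\Big\}.$$

A maximizer multiplied by $\epsilon_0/(1600\sqrt{\log(eT)})$ satisfies the conditions of Lemma 2. The lemma then gives $\mathcal R_T\gtrsim\mathcal M/\sqrt{\log(eT)}$. It remains to show $\mathcal M\gtrsim\mathcal E_T$. By Lagrange duality,

$$\mathcal M=\inf_{\alpha>0}\Big\{\alpha\tau^2D^2+\frac{\delta^2}{4T}\sum_{j\le m}\frac{\nu_j}{\mu+\alpha\tau^2+\alpha\nu_j}\Big\}.$$

Fix $\alpha$. Let $k$ be the number of $j\le m$ with $\alpha\nu_j>\mu+\alpha\tau^2$, and let $\tilde\sigma_k^2=\delta^2\sum_{k<j\le m}\nu_j$. The expression in braces is at least

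$$\alpha\tau^2D^2+\frac{\delta^2k}{8T\alpha}+\frac{\tilde\sigma_k^2}{8T(\mu+\alpha\tau^2)}\gtrsim J\sqrt{k/T}+\Phi_T(\tilde\sigma_k).$$

The last step uses the AM–GM inequality, separately for $\alpha\tau^2\le\mu$ and $\alpha\tau^2>\mu$. There are two cases.

- Suppose $k\le m/2$. Since $\rho^2\le18(d-1)\tau^2$, we have $(m-k)\tau_1^2\gtrsim\min\{\rho^2,T\tau^2\}$. The only eigenvalue in $\sigma_k^2$ that can be missing from $\tilde\sigma_k^2$ is $\lambda_d\le\lambda_m$. Hence $\tilde\sigma_k\gtrsim\sigma_k$.
- Suppose $k>m/2$. Then $k'=\min\{T,d\}\le4k$ and $\sigma_{k'}^2\le9\delta^2k'\tau^2$. Hence $\mathcal E_T\le4J\sqrt{k'/T}\le8J\sqrt{k/T}$.

In both cases the expression is $\gtrsim\mathcal E_T$. This proves the first claim.

For the second claim, let $\mu>0$ and $T\ge d$, so that the $\nu_j$ do not depend on $T$. The choice $\ell_j=\delta_0\sqrt{\nu_j}/(400\mu\sqrt T)$ satisfies the conditions of Lemma 2 for all large $T$. It gives

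$$\mathcal R_T\gtrsim\frac{\tilde\sigma_0^2}{\mu T}\gtrsim\frac{\sigma_0^2}{\mu T}.$$

For large $T$, $\sigma_0^2=\delta^2(\rho^2+\sum_j\lambda_j)$. Theorem 1 with $k=0$ gives the matching upper bound. ∎
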